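\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Nyquist Rate for Randomly Selected Singular Values of a Bandlimited Gaussian Matrix Process, with an Application to MIMO Channels}
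\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bH(t)$ be an $m\times n$ matrix, $m\le n$, whose entries are i.i.d.\ stationary circular complex Gaussian processes, with a spectral density that vanishes outside $[-f_D,f_D]$ and is bounded away from zero inside, as in Clarke's model. Every $T$ seconds, $\ell$ of the $m$ singular values are selected independently and uniformly at random, and are recorded without noise and without their indices. We show that the Nyquist rate of this scheme is
\[
R_\ell=2f_D\max\{2m,\ m(m+1)/\ell\}.
\]
If $1/T>R_\ell$, the past samples alone almost surely determine all singular values at all times. If $1/T<R_\ell$, each singular value at each time off the sampling grid has a conditional probability density function (PDF) given all past and future samples, so no reconstruction rule, linear or not, is exact. The case $1/T=R_\ell$ is left open. In particular, a random subset of at least $(m+1)/2$ singular values has the same Nyquist rate as the full set. For a $2\times2$ multiple-input multiple-output (MIMO) channel observed through one randomly selected eigen-channel, the rate is $12f_D$.
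\end{abstract}

\section{Introduction}
The squared singular values of a fading matrix $\bH(t)$ are the gains of its eigen-channels, and they determine its mutual information \cite{Telatar}. Wang and Abdi \cite{WA} derived the joint PDF of two singular values, selected at random from two correlated Gaussian matrices. For a $2\times2$ channel with Clarke's spectrum, they found that the correlation coefficient of a randomly selected eigen-channel drops from $1$ to at most $1/4$ at every nonzero lag. Judged by its second-order statistics, a sequence of such samples is three quarters white noise, however fast it is taken. We ask whether the samples nevertheless determine all the eigen-channels, and from which sampling rate on. For spectral densities bounded away from zero on $(-f_D,f_D)$ and vanishing elsewhere, we find the exact threshold for all matrix sizes and any number of selected values.

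We know of no earlier treatment of this question. Browne, Browne, and Fitz \cite{BBF} studied how to label complete singular value decompositions along a sampled bandlimited path. The classical sampling theorem for stationary processes \cite{Lloyd}, applied to the coefficients of the characteristic polynomial, shows that the rate $4mf_D$ suffices when \emph{all} singular values are recorded. It does not exclude nonlinear reconstruction at lower rates. Nonlinear uniqueness theorems are known for samples without signs \cite{Thakur} and for finitely many measurements without labels \cite{UHV}. The closest idea is that of Ar, Lipton, Rubinfeld, and Sudan \cite{ALRS}, who recover algebraic functions from mixed samples by fitting one curve through all the points; see \cite{ZPJ} for trigonometric curves. We use this idea. The usual resultant argument for uniqueness would give the sufficient rate $4m^2f_D$ for one value per sample. We lower this to $2m(m+1)f_D$ and prove that no smaller rate works.

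Two further ideas are borrowed. Our use of monodromy is modeled on the uniform position principle \cite{Harris}. The map from a matrix polynomial to its characteristic polynomial, whose fibers are governed by commutators, is classical in integrable systems \cite{Beauville}. What we add for the converse is a lower bound on the Jacobian of this map at a random point, exponential in the degree. A count of dimensions would not be enough, because it does not survive the passage to infinitely many samples.

Section \ref{sec:problem} describes the model. Reconstruction above the threshold is proved in section \ref{sec:above}. Section \ref{sec:entropy} bounds the entropy of the characteristic polynomial, and section \ref{sec:below} deduces the converse. Section \ref{sec:app} applies the results to MIMO channels, and section \ref{sec:concl} concludes.

{\it Notation}: We write $\cdot^\dag$ for the conjugate transpose, $\cdot^T$ for the transpose of a real-linear map, $\cdot^\star$ for the complex conjugate, and $\jmath=\sqrt{-1}$. The adjugate is $\adj$, the Vandermonde determinant is $\triangle$, the coordinate vectors are $\be_i$, and $[\mathbf{A},\mathbf{B}]=\mathbf{AB}-\mathbf{BA}$. Further, $\log^\pm x=\max(\pm\log x,0)$, $h(\cdot)$ is differential entropy, and $\oint$ is the average over the unit circle. Positive constants $C$ and $c$ may change from line to line. They never depend on the parameters $N$ and $D$ introduced in section \ref{sec:entropy}.

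\section{Problem Description}\label{sec:problem}
Let $\bH(t)$ be $m\times n$, $m\le n$. Its entries are independent zero-mean unit-variance stationary circular complex Gaussian processes with the common correlation coefficient
\begin{equation}\label{eq:S}
\rho_h(\tau)=\int_{-f_D}^{f_D}e^{\jmath2\pi f\tau}S(f)\,df,\qquad \inf_{|f|<f_D}S(f)>0 .
\end{equation}
This assumption is in force throughout. Clarke's model is $S(f)=\pi^{-1}(f_D^2-f^2)^{-1/2}$. Asymmetric spectra, for which $\rho_h$ is complex, are allowed. Let $\lambda_1(t)\ge\dots\ge\lambda_m(t)$ be the squared singular values of $\bH(t)$. At a fixed time they are almost surely distinct.

We take the sampling period $T$ as the unit of time and put $b=2f_DT$. Fix $1\le\ell\le m$. Let $J_t$, $t\in\Z$, be i.i.d.\ $\ell$-element subsets of $\{1,\dots,m\}$, independent of $\bH$. The observation at time $t$ is the set
\[
Y_t=\{\lambda_i(t):i\in J_t\}.
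\]
We want to know when these sets determine the functions $\lambda_1,\dots,\lambda_m$. The threshold will be
\begin{equation}\label{eq:R}
R_\ell=2f_D\max\{2m,\ m(m+1)/\ell\}.
\end{equation}
Thus $1/T>R_\ell$ means that both $2mb<1$ and $m(m+1)b<\ell$.

Let $\mathcal{B}_a$ be the space of entire functions $q$ such that $|q(t)|\le A(1+|t|)^Ae^{2\pi a|\Im t|}$ for some $A$. Almost surely each entry of $\bH$ is a tempered function whose Fourier transform is supported in $[-b/2,b/2]$. By the Paley--Wiener--Schwartz theorem it extends to an element of $\mathcal{B}_{b/2}$. Hence $\bW(t)=\bH(t)\bH(t^\star)^\dag$ is entire, and
\begin{equation}\label{eq:P}
P(t,\lambda)=\det(\lambda\mathbf{I}-\bW(t))=\lambda^m+\sum_{k=1}^mc_k(t)\lambda^{m-k},\qquad c_k\in\mathcal{B}_{kb}.
\end{equation}
We write $\bc=(c_1,\dots,c_m)$. Each observed value is a point on the curve $P=0$.

\section{Reconstruction Above the Rate $R_\ell$}\label{sec:above}
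We need the following special case of the Cartwright--Levinson theorem.

\begin{proposition}[Density of zeros {\cite[Lecture 17]{Levin}}]\label{pro:zeros}
A nonzero function in $\mathcal{B}_a$ has at most $2aL+o(L)$ zeros in $[-L,0]$ as $L\to\infty$, counted with multiplicity.
\end{proposition}

\begin{lemma}[Monodromy]\label{lem:mono}
Almost surely, every permutation of the roots of $P(t,\cdot)$ is obtained by analytic continuation along a loop in the complex $t$-plane.
\end{lemma}
\begin{proof}
Assume $m\ge2$. The property is witnessed by finitely many loops on which the roots are simple. It is therefore open in $\bH$ for locally uniform convergence. It is also invariant under time shifts, and $\bH$ is ergodic because it has a spectral density. So it suffices to find one matrix function with the property in the support of the law of $\bH$.

The support of an entry is the closure of its Cameron--Martin space. It contains $e^{\jmath2\pi ft}$ for all $f$ near $0$, and so, by differentiation in $f$, all polynomials.

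Let $\mathbf{C}(t)$ be the companion matrix of $\lambda^m-\lambda-(t-3\jmath)$. The polynomial $\lambda^m-\lambda$ has $m-1$ distinct critical values, all of modulus less than $1$. Thus the monodromy group of $\mathbf{C}$ over the disc $|t-3\jmath|\le2$ is transitive and generated by transpositions, and is the full symmetric group. By Runge's theorem there is a polynomial matrix $\bH$ arbitrarily close to $[\mathbf{C}(t)\ \mathbf{0}]$ on this disc and to $[\mathbf{I}\ \mathbf{0}]$ on its mirror image in the real axis. Then $\bW$ is close to $\mathbf{C}$ on the disc, and has the same monodromy.
\end{proof}

Let $\mathcal{Q}$ be the space of all $Q(t,\lambda)=\sum_{k=1}^mq_k(t)\lambda^{m-k}$ with $q_k\in\mathcal{B}_{kb}$.

\begin{theorem}\label{th:above}
Let the sets $J_t$ be uniformly distributed, and let $1/T>R_\ell$. Almost surely, $P$ is the only element of $\lambda^m+\mathcal{Q}$ that vanishes at $(t,\lambda)$ for every negative integer $t$ and every $\lambda\in Y_t$. Consequently, all the singular values at all real times are almost surely given by a measurable function of $(Y_t)_{t<0}$.
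\end{theorem}
\begin{proof}
Fix a path $\bH$ that satisfies \eqref{eq:P} and Lemma \ref{lem:mono} and has simple roots at all integers. Let $\mathcal{M}$ be the vector space of those $Q\in\mathcal{Q}$ for which
\begin{equation}\label{eq:vanish}
Q(t,\lambda_i(t))=0,\qquad i\in J_t,
\end{equation}
holds at all but finitely many negative integers $t$. We show that $\mathcal{M}=\{0\}$ for almost every selection. This gives uniqueness, and measurability then follows from the Lusin--Souslin theorem.

\emph{Step 1: ranks that do not depend on the selection.} For a negative integer $t$ and $I\subset\{1,\dots,m\}$, put
\[
\varrho_t(I)=\dim\big\{(Q(t,\lambda_i(t)))_{i\in I}:Q\in\mathcal{M}\big\}.
\]
The event $\varrho_t(I)\ge s$ says that some $s$ elements of $\mathcal{M}$ give a nonzero $s\times s$ minor. Fix their growth constant $A$, a time before which \eqref{eq:vanish} holds, and a positive lower bound for the modulus of the minor. By Montel's theorem, the selections for which such elements exist form a compact set. So the event is a countable union of compact sets, and is Borel. The same argument gives joint measurability in $\bH$ and the selection.

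Changing finitely many $J_t$ does not change $\mathcal{M}$. By Kolmogorov's zero-one law, all the numbers $\varrho_t(I)$ are therefore almost surely constant for our fixed $\bH$. Let $\bar\varrho_t(s)$ be the average of $\varrho_t(I)$ over $|I|=s$. The strong law for bounded independent variables gives, almost surely,
\begin{equation}\label{eq:lln}
\sum_{t=-L}^{-1}\big(\varrho_t(J_t)-\bar\varrho_t(\ell)\big)=o(L).
\end{equation}
Since $0\le\bar\varrho_t(s+1)-\bar\varrho_t(s)\le1$, we also have
\begin{equation}\label{eq:avg}
\bar\varrho_t(\ell)+r-\bar\varrho_t(r)\ge\min(\ell,r),\qquad1\le r\le m.
\end{equation}

\emph{Step 2: an auxiliary entire function.} Suppose that \eqref{eq:lln} holds and $\mathcal{M}\ne\{0\}$. Choose a maximal family $Q_1,\dots,Q_r\in\mathcal{M}$ that is linearly independent over the meromorphic functions of $t$. For each set $I$ of $r$ roots of $P(t,\cdot)$ define
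\[
\omega(t,I)=\frac{\det\big(Q_j(t,\lambda_i)\big)_{j\le r,\,i\in I}}{\triangle(\lambda_i:i\in I)},\qquad
\Omega(t)=\prod_{|I|=r}\omega(t,I).
\]
By the Cauchy--Binet formula, $\omega$ is a sum over $k_1<\dots<k_r$. Each term is a minor of the coefficients of the $Q_j$, which lies in $\mathcal{B}_{(k_1+\dots+k_r)b}$, times a symmetric polynomial in $(\lambda_i)_{i\in I}$ of degree $\sum_j(m-k_j)-r(r-1)/2$. Thus $\Omega$ is a symmetric polynomial in all the roots with entire coefficients, and is entire. Since $|\lambda_i|\le2\max_k|c_k|^{1/k}$,
\begin{equation}\label{eq:type}
\Omega\in\mathcal{B}_a,\qquad 2a=\binom mr\,r(2m-r+1)\,b .
\end{equation}
Near a point where the roots are simple, some $\omega(\cdot,I)$ is not identically zero, because the $Q_j$ are independent. By Lemma \ref{lem:mono} the same then holds for every $I$. Hence $\Omega\not\equiv0$.

\emph{Step 3: its zeros.} Let $t$ be a negative integer at which $Q_1,\dots,Q_r$ satisfy \eqref{eq:vanish}. The roots are analytic near $t$. The analytic germs at $t$ form a principal ideal domain. Over this ring, the vectors $(Q(\cdot,\lambda_i(\cdot)))_{i\le m}$, $Q\in\mathcal{M}$, generate a free module of rank $r$. Let the rows of the $r\times m$ matrix $\mathbf{E}$ be a basis of it, and let $\mathbf{E}_I$ denote the columns indexed by $I$. Then $\mathbf{E}_I(t)$ has rank $\varrho_t(I)$, and
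\[
\big(Q_j(\cdot,\lambda_i(\cdot))\big)_{j,i}=\mathbf{U}\mathbf{E}
\]
for an analytic $r\times r$ matrix $\mathbf{U}$. By \eqref{eq:vanish}, $\mathbf{U}(t)\mathbf{E}_{J_t}(t)=\mathbf{0}$, so $\mathbf{U}(t)$ has nullity at least $\varrho_t(J_t)$. The determinant of an analytic matrix vanishes to an order at least equal to its nullity. Therefore
\[
\ord_t\omega(\cdot,I)=\ord_t\det\mathbf{U}+\ord_t\det\mathbf{E}_I\ge\varrho_t(J_t)+r-\varrho_t(I).
\]

Sum over $I$ and $t$, and use \eqref{eq:lln} and \eqref{eq:avg}. The function $\Omega$ has at least $\binom mr\min(\ell,r)L-o(L)$ zeros in $[-L,0]$. Proposition \ref{pro:zeros} and \eqref{eq:type} give
\[
\min(\ell,r)\le r(2m-r+1)\,b .
\]
For $r\le\ell$ this implies $1\le2mb$. For $r>\ell$ it implies $\ell\le m(m+1)b$. Both contradict $1/T>R_\ell$.
\end{proof}

\section{Entropy of the Characteristic Polynomial}\label{sec:entropy}
For the converse we approximate $\bH$ by a process of large integer period $N$. Multiplication by $e^{\jmath\pi bt}$ moves the band to $[0,b]$ and leaves $\bW$ unchanged. Put $D=\lceil bN\rceil$ and divide the band into $D+1$ equal intervals. Let $\sigma_\nu^2/D$ be the spectral mass of the $\nu$th interval, $0\le\nu\le D$. By \eqref{eq:S},
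\begin{equation}\label{eq:sigma}
\sigma_\nu^2\ge c,\qquad\sum_\nu\sigma_\nu^2=D .
\end{equation}
Take independent $m\times n$ matrices $\mathbf{A}_\nu$ with i.i.d.\ $\mathcal{CN}(0,\sigma_\nu^2)$ entries. The \emph{periodic model} is
\[
\bH(z)=\frac1{\sqrt D}\sum_{\nu=0}^D\mathbf{A}_\nu z^\nu,\qquad
\widetilde\bH(z)=\frac1{\sqrt D}\sum_{\nu=0}^D\mathbf{A}_\nu^\dag z^{-\nu},\qquad
\bH^\#=z^D\widetilde\bH,\qquad\bW=\bH\widetilde\bH .
\]
Time $t$ corresponds to $z=e^{\jmath2\pi t/N}$. At each time $\bH$ is a standard complex Gaussian matrix. As $N\to\infty$ the covariances converge, so the finite-dimensional distributions of $\bW$ converge to those of section \ref{sec:problem}. Reversing the order of the $\mathbf{A}_\nu$ preserves \eqref{eq:sigma} and replaces $\bW(z)$ by $\bW(1/z)$. We call this \emph{reversal}.

Laurent polynomials are given the norm $\|u\|^2=D\oint|u|^2$. Let $\mathcal{L}_k$ be the real space of those with exponents in $[-kD,kD]$ that are real on the circle. Then $\bc\in\mathcal{L}_1\oplus\dots\oplus\mathcal{L}_m$ and $\E\|\bc\|^2\le CN$.

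A random vector $\bx$ in a Euclidean space, depending on $N$, is called \emph{regular} if
\[
\dim\bx\le CN,\qquad\E\|\bx\|^2\le CN,\qquad h(\bx)\ge-CN .
\]
The first two conditions imply $h(\bx)\le CN$. So if $(\bx,\by)$ is regular, then $\by$ is regular and $h(\bx\mid\by)\ge-CN$. By \eqref{eq:sigma}, $\bH$ is regular. The goal of this section is to prove that $\bc$ is regular.

\begin{lemma}[Entropy under algebraic relations]\label{lem:ent}
Let $\bx\in\R^M$ be regular, and let $\by\in\R^K$ satisfy $K\le M$ and $\E\|\by\|^2\le CN$. Suppose $\Phi(\bx,\by)=0$, where $\Phi:\R^M\times\R^K\to\R^K$ is a polynomial map of degree at most $C$. Suppose that the partial derivative $\Phi_\by$ is almost surely invertible at $(\bx,\by)$, and that
\[
\E\log^+|\det\Phi_\by|\le CN,\qquad\E\log^-\det(\Phi_\bx\Phi_\bx^T)\le CN .
\]
Then $\by$ is regular.
\end{lemma}
\begin{proof}
By Cauchy--Binet there is a random set $I$ of $K$ coordinates with $(\det\Phi_{\bx_I})^2\ge2^{-M}\det(\Phi_\bx\Phi_\bx^T)$. Let $\bx'$ consist of the other coordinates. On the part of $\{\Phi=0\}$ where $\Phi_{\bx_I}$ and $\Phi_\by$ are invertible, both $\bx$ and $(\by,\bx')$ are local coordinates. The Jacobian of the second system with respect to the first is $\Theta=|\det\Phi_{\bx_I}/\det\Phi_\by|$.

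By B\'ezout's theorem, at most $C^K$ points of this part have given $(\by,\bx')$. Let $\iota$ be the lexicographic rank of the actual point among them. If $p$ is the PDF of $\bx$, then $(I,\iota,\by,\bx')$ has a density at most $p(\bx)/\Theta$ with respect to counting measure times Lebesgue measure. Hence
\[
h(\bx)+\E\log\Theta\le h(I,\iota,\by,\bx')\le\log(2^MC^K)+h(\by)+h(\bx').
\]
The left side is at least $-CN$, and $h(\bx')\le CN$.
\end{proof}

To bound the derivative of $\bH\mapsto\bc$ we first estimate resultants. We use two known facts.

\begin{proposition}[Tubes and the {\L}ojasiewicz inequality]\label{pro:tube}
Let $Z$ be the common zero set of fixed real polynomials $\phi_1,\dots,\phi_j$ on a fixed Euclidean space, all homogeneous of degree $d\ge1$.

(i) If $Z$ has codimension at least $s$ and $\xi$ is Gaussian with covariance at least $\sigma^2\mathbf{I}$, then $\Pr\{\dist(\xi,Z)\le\epsilon\}\le C(\epsilon/\sigma)^s$.

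(ii) For all sufficiently small $\theta\in(0,1/d]$, we have $\dist(\xi,Z)\le C(1+|\xi|)(\sum_i|\phi_i(\xi)|)^\theta$ for every $\xi$.
\end{proposition}

Part (i) is Wongkew's bound \cite{Wongkew} for the fraction of a ball occupied by a tube, integrated over the balls in a mixture representation of the Gaussian law. Part (ii) is the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} on the unit sphere, extended by homogeneity.

\begin{lemma}[Resultants]\label{lem:res}
Let $\phi,\psi$ be fixed homogeneous polynomials of degree $d\ge1$ on $\mathbb{C}^{2mn}$, whose common zero set $Z$ has complex codimension at least $2$. Put $\xi(z)=(\bH(z),\bH^\#(z))$, $u=\phi(\xi)$, and $v=\psi(\xi)$. Then $\E\log^-|\Res(u,v)|\le CD$.
\end{lemma}
\begin{proof}
Almost surely $u$ and $v$ have degree $dD$. By Jensen's formula,
\begin{equation}\label{eq:res}
\log|\Res(u,v)|=dD\oint\log|u|+\sum_{\substack{u(z)=0\\|z|\le1}}\log|v(z)|+\sum_{\substack{u(z)=0\\|z|>1}}\log|z^{-dD}v(z)| .
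\end{equation}
On the circle $\xi=z^{D/2}(\bG,\bG^\dag)$, where $\bG=z^{-D/2}\bH(z)$ is standard Gaussian. The pairs $(\bG,\bG^\dag)$ make up a real form $\mathcal{R}$ of $\mathbb{C}^{2mn}$. Thus $\phi$ does not vanish identically on $\mathcal{R}$, and $Z\cap\mathcal{R}$ has real codimension at least $2$ in $\mathcal{R}$. In particular $\log|u(z)|$ has a fixed square-integrable law on the circle, which bounds the first term of \eqref{eq:res}. Reversal turns the last sum into a sum over the unit disc. It remains to prove
\begin{equation}\label{eq:goal}
\E\sum_{u(z)=0,\ |z|\le1}\log^-|v(z)|\le CD .
\end{equation}

\emph{Covariance inside the disc.} Let $r=|z|<1$ and $y=D(1-r)$. An entry of $\bH(z)$ and the conjugate of the corresponding entry of $\bH^\#(z)$ are jointly circular, with coefficient vectors $(z^\nu)_\nu/\sqrt D$ and $((z^\star)^{D-\nu})_\nu/\sqrt D$. The smaller eigenvalue of the Gram matrix of these vectors is $\frac1{2D}\sum_\nu(r^\nu-r^{D-\nu})^2$. For $\nu\le D/(4\max(1,y))$ we have $r^\nu-r^{D-\nu}\ge\frac34(1-e^{-y/2})$. With \eqref{eq:sigma}, this gives the following bound for the real covariance:
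\begin{equation}\label{eq:cov}
\operatorname{Cov}\xi(z)\ge c\min(y^2,1/y)\,\mathbf{I}.
\end{equation}

\emph{Cells.} Cover the closed unit disc by cells
\[
\Gamma=\{|z|\le1:\ |z-z_0|\le\delta/8\},\qquad\delta=\max(1-|z_0|,1/D),
\]
whose centers $z_0$ lie on the circle or have $y\ge1/16$. Put $\kappa=D\delta\ge1$. The cover can be chosen with at most $CD2^{-s}$ cells having $2^s\le\kappa<2^{s+1}$. So \eqref{eq:goal} follows if each cell contributes at most $C(1+\log\kappa)^2$.

Fix a cell. Since $\E|\xi(z)|^2\le C$ for $|z|\le1+1/D$, Cauchy's estimates show that
\[
M_0=1+\sup_{|z-z_0|\le\delta/2}\big(|\xi(z)|+\delta|\xi'(z)|\big)
\]
satisfies $\E M_0^2\le C$. Let $\mu=\min_\Gamma(|u|+|v|)$. We claim that
\begin{equation}\label{eq:mu}
\Pr\{\mu\le\epsilon\}\le C\kappa^2\epsilon^c .
\end{equation}
Take $\theta$ as in Proposition \ref{pro:tube}(ii), both for $Z$ and for $Z\cap\mathcal{R}$. Put $y_0=\epsilon^{\theta/4}$ and $M_1=\epsilon^{-\theta^2/32}$. We may assume $y_0\le1/4$. The event $M_0>M_1$ has probability at most $CM_1^{-2}$. Suppose then that $M_0\le M_1$ and that $|u|+|v|\le\epsilon$ at some $z\in\Gamma$.

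First let $y\ge y_0$ at this point. Then $\dist(\xi(z),Z)\le CM_1\epsilon^\theta$. The same bound, with another $C$, holds at a point of a fixed $\delta\epsilon^\theta$-net of $\Gamma\cap\{y\ge y_0\}$. This net has at most $C\epsilon^{-2\theta}$ points, and $Z$ has real codimension at least $4$. By \eqref{eq:cov} and Proposition \ref{pro:tube}(i), the probability of this case is at most
\[
C\epsilon^{-2\theta}(M_1\epsilon^\theta)^4(y_0^{-4}+\kappa^2)\le C\kappa^2M_1^4\epsilon^\theta .
\]

Now let $y<y_0$, which forces $\delta=1/D$. At $z/|z|$ we have $|u|+|v|\le CM_1^dy_0$, so $(\bG,\bG^\dag)$ is within $CM_1^2y_0^\theta$ of $Z\cap\mathcal{R}$ there. On the arc within $\delta/2$ of $z_0$, the derivative of $\bG$ is at most $CM_1D$. So the same distance bound holds at one of $Cy_0^{-\theta}$ fixed points of this arc. The probability of this case is at most
\[
Cy_0^{-\theta}(M_1^2y_0^\theta)^2=CM_1^4\epsilon^{\theta^2/4}.
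\]
This proves \eqref{eq:mu}, and hence $\E(\log^-\mu)^2\le C(1+\log\kappa)^2$.

By Jensen's formula, the number $n_\Gamma$ of zeros of $u$ in $\Gamma$ is at most $C(1+\log M_0+\log^-|u(z_0)|)$. If $z_0$ is on the circle, the last term has a fixed law. Otherwise \eqref{eq:cov} and Proposition \ref{pro:tube}, applied to $\{\phi=0\}$ at the single point $z_0$, give $\Pr\{|u(z_0)|\le\epsilon\}\le C\kappa\epsilon^c$. In both cases $\E n_\Gamma^2\le C(1+\log\kappa)^2$. The cell contributes at most $\E[n_\Gamma\log^-\mu]$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For a real-linear map $\mathbf{L}$ between Euclidean spaces, let $\mathcal{N}(\mathbf{L})$ be the sum of $\log^+$ of its singular values. Equivalently, $\mathcal{N}(\mathbf{L})=\log\max_{k\ge0}\|\wedge^k\mathbf{L}\|$. We call a random map between spaces of dimension $O(N)$ \emph{tame} if $\E\mathcal{N}(\mathbf{L})\le CN$. Compositions and direct sums of a bounded number of tame maps are tame, and hence so are sums.

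\begin{lemma}[Derivative of the characteristic polynomial]\label{lem:jac}
Let $\mathbf{J}$ be the derivative of $\bH\mapsto\bc$ in the periodic model. Then $\mathbf{J}^T$ has a tame left inverse.
\end{lemma}
\begin{proof}
Put $\mathbf{B}_k=\bW^{k-1}+c_1\bW^{k-2}+\dots+c_{k-1}\mathbf{I}$. Then $\adj(\lambda\mathbf{I}-\bW)=\sum_k\mathbf{B}_k\lambda^{m-k}$, and so $dc_k=-\tr(\mathbf{B}_k\,d\bW)$. Write $\Pi$ with a subscript for the projection onto a range of exponents. For $\mathbf{a}=(a_k)\in\bigoplus_k\mathcal{L}_k$ we obtain
\[
\mathbf{J}^T\mathbf{a}=-2\,\Pi_{[0,D]}(\bF\bH),\qquad\bF=\sum_{k=1}^ma_k\mathbf{B}_k .
\]
The matrix $\bF$ commutes with $\bW$ and is Hermitian on the circle. Call a quantity \emph{recoverable} if it equals a tame map, not depending on $\mathbf{a}$, applied to $\mathbf{J}^T\mathbf{a}$. We must show that $\mathbf{a}$ is recoverable.

\emph{Tame operations.} We represent functions by their values at the $(C_0D)$th roots of unity. The integer $C_0$ depends only on $m$, and is large enough that none of the Laurent polynomials below is aliased. For them the representation is an isometry up to a constant factor. The projections $\Pi$, computed by the discrete Fourier transform, are tame, as are conjugation and multiplication by powers of $z$. A pointwise linear operation whose coefficients are fixed rational functions of the entries of $\bH(z)$ and $\bH(z)^\dag$ is also tame, because the logarithm of a nonzero polynomial of a standard Gaussian vector is integrable.

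Let $u,v$ be as in Lemma \ref{lem:res}. The Sylvester map $\mathbf{S}(x,y)=ux-vy$, on pairs of polynomials of degree less than $dD$, has real determinant $|\Res(u,v)|^2$. Its expected squared Hilbert--Schmidt norm is at most $CD$. Since $\mathcal{N}(\mathbf{S}^{-1})=\mathcal{N}(\mathbf{S})-\log|\det\mathbf{S}|$, the inverse is tame. Suppose now that $x,y$ are polynomials of degree $O(D)$ and that $ux-vy$ is recoverable. Then:
\begin{itemize}
\item[(a)] If $x$ and $y$ have degree less than $dD$, both are recoverable.
\item[(b)] In general, $x=x_0+vg$, with $x_0$ recoverable and $g$ a polynomial of degree $O(D)$.
\end{itemize}
For (b), cut $ux-vy$ into $O(1)$ blocks of $2dD$ consecutive exponents and apply $\mathbf{S}^{-1}$ to each shifted block. This gives recoverable polynomials with $ux_0-vy_0=ux-vy$. As $u$ and $v$ are coprime, $v$ divides $x-x_0$.

Write $\bF=\bF_-+\bF_0+\bF_+$, with exponents below $-D$, in $[-D,D]$, and above $D$, respectively.

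\emph{Step 1: $\bF_0$ is recoverable.} Let $\bX$ consist of the first $m$ columns of $\bH$. The matrix $\Pi_{[0,D]}(\bF_0\bX)=\Pi_{[0,D]}(\bF\bX)$ is recoverable. So is its conjugate transpose on the circle, $\Pi_{[-D,0]}(\widetilde\bX\bF_0)$. Put
\[
\mathbf{U}=\Pi_{[D+1,2D]}(\bF_0\bX),\qquad\mathbf{V}=\Pi_{[1,D]}(\widetilde\bX\bF_0).
\]
Computing $\Pi_{>0}(\widetilde\bX\bF_0\bX)$ in two ways gives
\[
\widetilde\bX\mathbf{U}+\Pi_{>0}\big(\widetilde\bX\,\Pi_{[0,D]}(\bF_0\bX)\big)
=\mathbf{V}\bX+\Pi_{>0}\big(\Pi_{[-D,0]}(\widetilde\bX\bF_0)\,\bX\big).
\]
Hence $\widetilde\bX\mathbf{U}-\mathbf{V}\bX$ is recoverable. Multiply it by $z^{(m-1)D-1}\adj\widetilde\bX$ on the left and by $\adj\bX$ on the right. The result is
\[
(\det\bX^\#)\,\big(z^{-D-1}\mathbf{U}\adj\bX\big)-(\det\bX)\,\big(z^{-1}(\adj\bX^\#)\mathbf{V}\big).
\]
Both matrix factors are polynomials of degree less than $mD$. The two determinants involve disjoint sets of coordinates of $\xi$, so Lemma \ref{lem:res} applies with $d=m$. By (a) and pointwise inversion, $\mathbf{U}$ and $\mathbf{V}$ are recoverable. On the circle, $\bF_0\bX=\mathbf{V}^\dag+\Pi_{[0,D]}(\bF_0\bX)+\mathbf{U}$. So $\bF_0$ is recoverable. If $m=1$, then $a_1=\bF_0$ and we are done. Assume from now on that $m\ge2$.

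\emph{Step 2: two cyclic vectors.} The exponents of $[\bF_+,\bW]$ are positive and those of $[\bF_-,\bW]$ are negative. As $[\bF,\bW]=\mathbf{0}$, the matrix $[\bF_+,\bW]=-\Pi_{>0}[\bF_0,\bW]$ is recoverable. For $i=1,2$ put
\[
\mathbf{K}_i=(\mathbf{B}_1\be_i,\dots,\mathbf{B}_m\be_i),\qquad\alpha^{(i)}=\mathbf{K}_i^{-1}\bF_+\be_i .
\]
The matrix $\mathbf{E}=\bF_+-\sum_k\alpha^{(1)}_k\mathbf{B}_k$ satisfies $\mathbf{E}\be_1=\mathbf{0}$ and $[\mathbf{E},\bW]=[\bF_+,\bW]$. Therefore $\mathbf{E}\bW^j\be_1=[\mathbf{E},\bW^j]\be_1$ is recoverable for $j<m$. By pointwise inversion, so are $\mathbf{E}$ and
\begin{equation}\label{eq:diff}
\alpha^{(2)}-\alpha^{(1)}=\mathbf{K}_2^{-1}\mathbf{E}\be_2 .
\end{equation}

Let $\mathbf{M}=\bH\bH^\#=z^D\bW$ and $u_i=\det(\be_i,\mathbf{M}\be_i,\dots,\mathbf{M}^{m-1}\be_i)$. We check that Lemma \ref{lem:res} applies to $u_1,u_2$, with $d=m(m-1)$. As a function of an arbitrary matrix $\mathbf{M}$, $u_i$ vanishes exactly when $\mathbf{M}$ has a left eigenvector with zero $i$th entry. This hypersurface is the image of a vector bundle over a projective space, so it is irreducible. The hypersurfaces for $i=1,2$ differ, since the shift matrix has $\be_1$ as a cyclic vector but not $\be_2$. Their intersection thus has codimension $2$. The product map $(\bH,\bH^\#)\mapsto\mathbf{M}$ is a submersion unless both factors have deficient rank, which happens in codimension at least $2$. So the common zero set has codimension at least $2$ in $\mathbb{C}^{2mn}$.

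\emph{Step 3: $\mathbf{a}$ is recoverable.} The matrices $z^{(k-1)D}\mathbf{B}_k$ and $z^{-D-1}\bF_+$ are polynomials in $z$. Cramer's rule gives
\[
\alpha^{(i)}_k=z^{kD+1}x_{ik}/u_i ,
\]
with polynomials $x_{ik}$ of degree $O(D)$. By \eqref{eq:diff}, $u_2x_{1k}-u_1x_{2k}$ is recoverable. By (b), $(\mathbf{K}_1^{-1}\bF_+\be_1)_k$ is a recoverable function plus a Laurent polynomial with exponents above $kD$. By reversal, $(\mathbf{K}_1^{-1}\bF_-\be_1)_k$ is a recoverable function plus a Laurent polynomial with exponents below $-kD$. All these exponents are $O(D)$. Finally,
\[
a_k=\big(\mathbf{K}_1^{-1}(\bF_-+\bF_0+\bF_+)\be_1\big)_k .
\]
The projection $\Pi_{[-kD,kD]}$ fixes $a_k$ and removes the two Laurent polynomials. So $a_k$ is recoverable.
\end{proof}

\begin{theorem}\label{th:entropy}
In the periodic model $\bc$ is regular. That is, $h(c_1,\dots,c_m)\ge-CN$.
\end{theorem}
\begin{proof}
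If $\mathbf{L}\mathbf{J}^T=\mathbf{I}$, comparison of volumes gives $\log^-\det(\mathbf{J}\mathbf{J}^T)\le2\mathcal{N}(\mathbf{L})$. By Lemma \ref{lem:jac}, we can therefore apply Lemma \ref{lem:ent} with $\bx=\bH$ and $\Phi(\bx,\by)=\bc(\bx)-\by$.
\end{proof}

\section{Conditional PDF Below the Rate $R_\ell$}\label{sec:below}
We now pass from the coefficients to the observed roots. Fix an integer $p$, and let $N=pN'$ run through its multiples. In the periodic model, times are taken modulo $N$. A \emph{class} is a set of times $\tau+p\Z$ with $\tau$ real, and it has $N'$ elements. Constants may depend on $p$ and on the classes used.

\begin{lemma}[Interpolation]\label{lem:interp}
Evaluation of $\mathcal{L}_k$ on $f$ fixed distinct classes has norm at most $C$. If $f\le2kbp$, it has a right inverse of norm at most $C$.
\end{lemma}
\begin{proof}
The first claim follows from the discrete Fourier transform on each class, because $O(1)$ exponents share a residue modulo $N'$. For the second, $[-kD,kD]$ contains $fN'$ consecutive exponents. Restrict to these and group them by residue modulo $N'$. The transform splits the problem into $N'$ systems of size $f$. Up to unimodular factors and a common factor of order one, each has the fixed Vandermonde matrix with nodes $e^{\jmath2\pi\tau/p}$. Solve these systems and take the real part on the circle.
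\end{proof}

\begin{lemma}[Polynomials of a regular vector]\label{lem:poly}
Let $\by\in\R^K$ be regular. Let $G$ be a polynomial of degree at most $d$ in each variable, where $d\ge1$ is fixed. If $|G(\by^0)|\ge e^{-CN}$ at some $\by^0\in[0,m]^K$, then $\E\log^-|G(\by)|\le CN$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard Gaussian measure on $\R$, and put $s=1/(2d)$. Uniformly in $w\in\mathbb{C}$ and $y^0\in[0,m]$, we have $\int|(y^0-w)/(y-w)|^{1/2}d\gamma(y)\le C$. Factorization and H\"older's inequality give $\int|g|^{-s}d\gamma\le C|g(y^0)|^{-s}$ for every polynomial $g$ of one variable and degree at most $d$. Applying this to one variable at a time, we get $\int|G|^{-s}d\gamma^K\le e^{CN}$. Regularity bounds the relative entropy of $\by$ with respect to $\gamma^K$ by $CN$. The Gibbs variational inequality now gives
\[
s\,\E\log^-|G(\by)|\le CN+\log\int(1+|G|^{-s})\,d\gamma^K\le CN .\qedhere
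\]
\end{proof}

\begin{lemma}[Passage to the limit]\label{lem:limit}
Let $(U_N,V_N)\to(U,V)$ in law. Assume that $U_N\in\R^k$ has a fixed law with finite second moment, that $V_N$ takes values in a Polish space, and that $h(U_N\mid V_N)\ge-C$. Then $U$ has a conditional PDF given $V$.
\end{lemma}
\begin{proof}
The relative entropy of the law of $(U_N,V_N)$ with respect to $\gamma^k\otimes\operatorname{law}(V_N)$ equals $-h(U_N\mid V_N)$ plus a fixed constant. Relative entropy is jointly lower semicontinuous under weak convergence. So the law of $(U,V)$ has finite relative entropy with respect to $\gamma^k\otimes\operatorname{law}(V)$, and is absolutely continuous with respect to it.
\end{proof}

The next theorem allows any law for $J_t$, including a fixed set of indices, and it allows the indices to be disclosed.

\begin{theorem}\label{th:below}
Let $1/T<R_\ell$ and $\tau\in\R\setminus\Z$. Then $c_m(\tau)$ has a conditional PDF given $(J_t,Y_t)_{t\in\Z}$ and $c_1(\tau),\dots,c_{m-1}(\tau)$. Each $\lambda_i(\tau)$ has a conditional PDF given $(J_t,Y_t)_{t\in\Z}$. In particular, any measurable function of the observations equals $\lambda_i(\tau)$ with probability zero.
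\end{theorem}
\begin{proof}
When $c_1,\dots,c_{m-1}$ are fixed, \eqref{eq:P} expresses $c_m$ as a polynomial in $\lambda_i$. Polynomials map null sets to null sets, so the first assertion implies the others. By stationarity we may assume $0<\tau<1$.

\emph{Case 1: $2mb>1$.} Let $k_0<m$ be the number of $k\ge1$ with $2kb\le1$. Choose $p$ with $2(k_0+1)bp\ge p+1$. In the periodic model, let $\by'$ consist of the polynomials $c_1,\dots,c_{k_0}$ and the values of $c_{k_0+1},\dots,c_m$ at all integers. Let $\by''$ consist of the values of $c_{k_0+1},\dots,c_m$ on $\tau+p\Z$.

By Lemma \ref{lem:interp}, the linear map $\bc\mapsto(\by',\by'')$ is bounded and has a bounded right inverse. By Theorem \ref{th:entropy} and Lemma \ref{lem:ent}, $(\by',\by'')$ is regular. So $h(\by''\mid\by')\ge-CN$. Subadditivity and invariance under the shift by $p$ give
\[
h\big(c_{k_0+1}(\tau),\dots,c_m(\tau)\bigm|\by'\big)\ge-C .
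\]
Replacing $\by'$ by a function of it can only increase this entropy. We apply Lemma \ref{lem:limit}, with the product topology on sequences. For the original process it shows that
\begin{equation}\label{eq:case1}
\big(c_k(\tau)\big)_{k>k_0}\ \text{ has a conditional PDF given }\ \big(c_k(\tau)\big)_{k\le k_0}\ \text{ and }\ \big(\bc(t)\big)_{t\in\Z}.
\end{equation}
The selection is independent of $\bH$, and $Y_t$ is a function of $\bc(t)$ and $J_t$. The first assertion follows.

\emph{Case 2: $2mb\le1$ and $m(m+1)b>\ell$.} Put $n_k=\lfloor2kbp\rfloor-1$. For large $p$ we have $0\le n_k\le p$ and $\sum_kn_k\ge\ell p$. List $1,\dots,m$ in order, with $k$ repeated $n_k$ times, and deal the first $\ell p$ terms cyclically into $p$ piles. This produces $\ell$-element sets $J^0_0,\dots,J^0_{p-1}\subset\{1,\dots,m\}$, such that each $k$ belongs to at most $n_k$ of them.

In the periodic model, fix arbitrary index sets $J_0,\dots,J_{N-1}$. For $0\le s\le p$, let $\by_s$ be the vector of eigenvalues observed on the classes $0,\dots,s-1$. For a fixed $\tau'\in[0,p)\setminus\{0,\dots,s-1\}$, we claim that
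\begin{equation}\label{eq:induct}
\by_s\text{ is regular}\quad\Longrightarrow\quad\big(\by_s,\ (\bc(t))_{t\in\tau'+p\Z}\big)\text{ is regular},
\end{equation}
with constants independent of the index sets.

To prove this, use Lemma \ref{lem:ent} with $\bx=\bc$, and with $\by$ the vector on the right of \eqref{eq:induct}. The equations $\Phi=0$ are $P(t,\lambda)=0$ for each observed pair $(t,\lambda)$, together with the linear equations defining the values on $\tau'+p\Z$. The matrix $\Phi_\by$ is diagonal, with entries $\partial_\lambda P(t,\lambda_i(t))\ne0$ and $-1$, so it satisfies the hypotheses. The matrix $\Phi_\bx$ sends $Q=\sum_kq_k\lambda^{m-k}$, $q_k\in\mathcal{L}_k$, to its values at the observed pairs and the values of the $q_k$ on $\tau'+p\Z$. Hence $G=\det(\Phi_\bx\Phi_\bx^T)$ is a polynomial in $\by_s$ alone, of degree at most $2m$ in each variable. By Lemma \ref{lem:poly}, it is enough to find one point $\by^0$, with coordinates in $[0,m]$, at which $\Phi_\bx$ has a bounded right inverse.

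Let the $\ell$ coordinates of $\by^0$ at time $t$ be the integers in $J^0_{t\bmod p}$. Write $Q$ in Newton's form,
\[
Q(t,\lambda)=\sum_{k=1}^mg_k(t)\prod_{i=k+1}^m(\lambda-i).
\]
Here $q_k-g_k$ is a fixed linear combination of $g_1,\dots,g_{k-1}$. So $(g_k)\mapsto(q_k)$ is an automorphism of $\bigoplus_k\mathcal{L}_k$, bounded together with its inverse. The value $Q(t,k)$ involves only $g_k(t),\dots,g_m(t)$, and the coefficient of $g_k(t)$ is nonzero. We can therefore solve for $g_m,g_{m-1},\dots,g_1$ in turn. Each $g_k$ is prescribed on at most $n_k+1\le2kbp$ classes, so Lemma \ref{lem:interp} supplies the bounded right inverse. This proves \eqref{eq:induct}.

The empty vector $\by_0$ is regular. Suppose $\by_s$ is regular, with $s<p$, and apply \eqref{eq:induct} with $\tau'=s$. At each time of the class $s$, replace $\bc(t)$ by the ordered roots. This lowers the entropy by $N'\,\E\log|\triangle(\lambda_1,\dots,\lambda_m)|\le CN$, so the vector stays regular. Discarding the unobserved roots shows that $\by_{s+1}$ is regular. After $p$ steps, a number independent of $N$, we find that $\by_p$ is regular.

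Now apply \eqref{eq:induct} with $s=p$ and $\tau'=\tau$. It gives $h\big((\bc(t))_{t\in\tau+p\Z}\mid\by_p\big)\ge-CN$. Average over i.i.d.\ sets $J_0,\dots,J_{N-1}$, extended periodically. As in Case 1, subadditivity and shift invariance give
\[
h\big(\bc(\tau)\bigm|(J_t,Y_t)_{t\in\Z}\big)\ge-C .
\]
By Lemma \ref{lem:limit}, the whole vector $\bc(\tau)$ of the original process has a conditional PDF given $(J_t,Y_t)_{t\in\Z}$. The first assertion follows again.
\end{proof}

When all singular values are recorded, we can say which coefficients survive undersampling.

\begin{corollary}\label{cor:stair}
Let $\ell=m$, let $1/T<4mf_D$, and put $k_0=\lfloor1/(4f_DT)\rfloor$. For $\tau\notin\Z$, the samples determine $c_1(\tau),\dots,c_{k_0}(\tau)$. The other $m-k_0$ coefficients have a joint conditional PDF given the samples.
\end{corollary}
\begin{proof}
By Wick's formula, $c_k-\E c_k$ has a spectral density supported in $[-kb,kb]$. For $k\le k_0$ this interval lies in $[-1/2,1/2]$, so the classical sampling theorem \cite{Lloyd} applies. The rest is \eqref{eq:case1}.
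\end{proof}

The rate \eqref{eq:R} depends neither on $n$ nor on the shape of the spectrum in \eqref{eq:S}. Three special cases are of interest.
\begin{itemize}
\item For $m=1$, the observation is the envelope of a Rayleigh channel or of a maximal ratio combiner, and the rate is $4f_D$. Sufficiency is classical here. Theorem \ref{th:below} adds that nonlinear methods fail at every lower rate, including those between $2f_D$ and $4f_D$, where the complex channel is oversampled.
\item For $\ell=1$, the rate is $2m(m+1)f_D$. This is the sum of the Nyquist rates $4kf_D$ of the $m$ coefficients $c_k$. By the two theorems, disclosing the indices of the selected values does not lower it.
\item For $\ell\ge(m+1)/2$, the rate is $4mf_D$, the same as for $\ell=m$.
\end{itemize}

\section{Application to MIMO Eigen-Channels}\label{sec:app}
Consider an $N_R\times N_T$ Rayleigh flat fading channel with i.i.d.\ subchannels and Clarke's spectrum. Put $m=\min(N_R,N_T)$ and $n=\max(N_R,N_T)$, and assume $m\ge2$. Suppose the receiver reports the gain $y_t$ of one uniformly selected eigen-channel per sample. Then
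\[
y_t=\frac1m\tr\bW(t)+\zeta_t ,
\]
where, given $\bH$, the $\zeta_t$ are independent with mean zero. So $\zeta_t$ is white and uncorrelated with every square-integrable function of $\bH$. The variance of $y_t$ is $mn$ and that of $\frac1m\tr\bW(t)$ is $n/m$, which leaves $n(m-1/m)$ for $\zeta_t$. For $m=n=2$ these three variances are $4$, $1$, and $3$. This accounts for the drop of the correlation coefficient to $|\rho_h(\tau)|^2/4$ found in \cite{WA}.

A linear filter that removes $\zeta_t$ must have zero frequency response almost everywhere. Since $y_t-\E y_t$ has a spectral density, such a filter removes the signal too. Thus no linear filter recovers a nonconstant function of the channel exactly, at any sampling rate. By Theorem \ref{th:above}, however, the past reports determine every eigen-channel, at past and future times, as soon as $1/T>2m(m+1)f_D$. One finds $P$ as the unique solution, with $c_k\in\mathcal{B}_{kb}$, of the equations
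\[
\sum_{k=1}^mc_k(t)\,y_t^{m-k}=-y_t^m,\qquad t=-1,-2,\dots,
\]
which are linear in the unknown functions. Some values of $R_\ell$ follow. For comparison, the Nyquist rate of the complex channel matrix is $2f_D$.
\[
\begin{array}{c|ccc}
 &\ell=1&\ell=2&\ell=m\\\hline
m=2&12f_D&8f_D&8f_D\\
m=4&40f_D&20f_D&16f_D\\
m=8&144f_D&72f_D&32f_D
\end{array}
\]

The same thresholds apply to the instantaneous mutual information $\log\det(\mathbf{I}+\eta\bW(\tau))$, $\eta>0$. Above $R_\ell$ it is determined along with the eigenvalues. Below $R_\ell$, and for $\tau$ off the grid, the identity $\det(\mathbf{I}+\eta\bW)=1+\sum_k(-\eta)^kc_k$ and Theorem \ref{th:below} show that it has a conditional PDF given all the reports.

\section{Conclusion}\label{sec:concl}
For Gaussian matrix processes with i.i.d.\ entries and a spectrum satisfying \eqref{eq:S}, noiseless samples of $\ell$ uniformly selected singular values determine all the singular values when the sampling rate exceeds $R_\ell$, and fail to do so when it is smaller. We have not settled the critical rate itself, nor the stability of the reconstruction under measurement noise. For a fixed proper subset of indices, such as the strongest eigen-channel alone, Theorem \ref{th:below} shows that rates below $R_\ell$ fail, but we have not proved that all rates above $R_\ell$ suffice.

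\begin{thebibliography}{99}
\bibitem{ALRS} S. Ar, R. J. Lipton, R. Rubinfeld, and M. Sudan, \emph{Reconstructing algebraic functions from mixed data}, SIAM J. Comput., 28 (1998), pp. 487--510.
\bibitem{Beauville} A. Beauville, \emph{Jacobiennes des courbes spectrales et syst\`emes hamiltoniens compl\`etement int\'egrables}, Acta Math., 164 (1990), pp. 211--235.
\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.
\bibitem{BBF} D. W. Browne, M. W. Browne, and M. P. Fitz, \emph{Untangling the SVD's of random matrix sample paths}, arXiv:math/0610088, 2006.
\bibitem{Harris} J. Harris, \emph{The genus of space curves}, Math. Ann., 249 (1980), pp. 191--204.
\bibitem{Levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, AMS, Providence, RI, 1996.
\bibitem{Lloyd} S. P. Lloyd, \emph{A sampling theorem for stationary (wide sense) stochastic processes}, Trans. Amer. Math. Soc., 92 (1959), pp. 1--12.
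\bibitem{Telatar} \.I. E. Telatar, \emph{Capacity of multi-antenna Gaussian channels}, European Trans. Telecommun., 10 (1999), pp. 585--595.
\bibitem{Thakur} G. Thakur, \emph{Reconstruction of bandlimited functions from unsigned samples}, J. Fourier Anal. Appl., 17 (2011), pp. 720--732.
\bibitem{UHV} J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, \emph{Unlabeled sensing with random linear measurements}, IEEE Trans. Inform. Theory, 64 (2018), pp. 3237--3253.
\bibitem{WA} S. Wang and A. Abdi, \emph{Joint singular value distribution of two correlated rectangular Gaussian matrices and its application}, arXiv:math/0603170, 2006.
\bibitem{Wongkew} R. Wongkew, \emph{Volumes of tubular neighbourhoods of real algebraic varieties}, Pacific J. Math., 159 (1993), pp. 177--184.
\bibitem{ZPJ} Q. Zou, S. Poddar, and M. Jacob, \emph{Sampling of planar curves: Theory and fast algorithms}, IEEE Trans. Signal Process., 67 (2019), pp. 6455--6467.
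\end{thebibliography}
\end{document}
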